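\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Fres}{F_{\mathrm{reset}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Sharp Encoder Threshold\\
for Blind Compression of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

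\begin{document}
\maketitle

\begin{abstract}
A quantum autoencoder (QAE) passes an unknown $n$-qubit state through a $k$-qubit register and then tries to restore it. Cha, Park, and Lee showed that $k$ encoder ancillas and $n$ decoder ancillas always suffice to minimize the average infidelity, and that the encoder count $k$ cannot be lowered. Their lower bound classifies the asymptotically optimal channels for a source $\mu_{1,\eps}$, determines how those channels factor, and concludes by compactness. We give a short, self-contained proof of the same theorem that needs none of these three steps. A suitable basis of the latent space reduces the lower bound to an inequality between real numbers. We treat the same source and obtain the same bound $2^n-2^k+1$ on the Kraus rank of every optimal encoder. The argument is also effective: it covers all $0<\eps\le 1/4$ in every dimension and gives an explicit fidelity gap.
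\end{abstract}

\section{Introduction}

Qubits are expensive to store and control, so it is natural to ask how few of them a task requires. For the storage of quantum data, the asymptotic answer is given by the noiseless coding theorem and its converse \citep{schumacher,jozsa,barnum}. Quantum autoencoders (QAEs) address the single-copy version of the problem by training an encoding circuit and a decoding circuit on a given source \citep{romero}. Here a second cost appears besides the size of the memory: the number of ancilla qubits that the two circuits use.

\citet{cha} determined this cost for the encoder. When $n$ qubits are compressed to $k$, an encoder with $k$ ancillas and a decoder with $n$ ancillas can match the best pair of quantum channels on any pure-state source. For some sources, no encoder with fewer than $k$ ancillas can do so, whatever the decoder. The first statement follows from a classical convexity argument. The second is the difficult one, and its proof passes through nine lemmas and two propositions.

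In this work, we prove the second statement from two lemmas. One evaluates the fidelity by a Haar average. The other expresses the following counting principle. The encoder distributes $2^n$ input dimensions among $2^k$ latent directions. One direction is needed for a reference state, around which the source is concentrated. Each remaining direction earns at most one unit of fidelity, on a suitable scale, and at most $1/t$ of a unit if it receives $t>1$ input dimensions. A good encoder therefore sends all the surplus dimensions to the reference direction. This requires many Kraus operators, because each of them can send only one dimension to a given direction.

We also prove the first statement in full, so the paper can be read independently of \citet{cha}.

\section{Preliminaries and prior work}

Fix integers $n>k\ge1$ and put $d:=2^n$ and $m:=2^k$, so that $d\ge4$ and $2\le m\le d/2$. We write $L(H)$ for the operators on $H$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. A \emph{channel} is a map $\Phi(X)=\sum_iK_iXK_i^\dagger$ with $\sum_iK_i^\dagger K_i=I$. Its \emph{Kraus rank} is the least number of terms in such a sum. The channels between two fixed finite-dimensional spaces form a compact convex set.

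An \emph{encoder} is a channel $\Enc:L(\C^d)\to L(\C^m)$, and a \emph{decoder} is a channel $\Dec:L(\C^m)\to L(\C^d)$. On a distribution $\mu$ of unit vectors in $\C^d$, the pair has average fidelity
\[
F_\mu(\Enc,\Dec):=\mathbb E_{\psi\sim\mu}\,
\bra\psi(\Dec\circ\Enc)(\proj\psi)\ket\psi .
\]
This function is continuous, and it is affine in each argument. A pair is \emph{optimal} if it maximizes $F_\mu$ over all encoders and decoders. Optimal pairs exist by compactness.

We use the first two moments of a Haar-random unit vector $\varphi\in\C^q$ \citep[Chapter~7]{watrous}. For $B\in L(\C^q)$, they give
\begin{equation}\label{eq:haar}
\mathbb E\,\proj\varphi=\frac{I}{q},
\qquad
\mathbb E\,|\bra\varphi B\ket\varphi|^2
=\frac{|\Tr B|^2+\|B\|_{\mathrm F}^2}{q(q+1)} .
\end{equation}

\paragraph{Prior proofs.}
To our knowledge, the only earlier proof of the encoder threshold is that of \citet[Appendices~C and~E]{cha}. For sufficiency they pass to extreme channels and quote the rank bound that goes back to \citet[Theorem~5]{choi}. We follow the same route and write out Choi's perturbation argument, with no claim of novelty. For necessity, we take from them the source, the block decomposition of the Kraus operators with its phase average, and the comparison with the reset channel. That channel is the projection scheme familiar from \citet{jozsa}.

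Our proof departs from theirs in how it uses the bottleneck. We expand the trace of a product of Kraus operators in a basis of the latent space and apply the triangle inequality. \citet[proof of Theorem~5]{farber} use this expansion to find the optimal entanglement fidelity through an $m$-dimensional memory. They work in an arbitrary basis and bound each of the $m$ terms by one. We choose a basis adapted to the decoder and retain the dependence of each term on the encoder, which is what detects the Kraus rank.

\section{Main results}

\paragraph{Overview.}
We state the sufficiency theorem, the lower bound, and the resulting threshold. These are Theorem~3.4, Theorem~3.5 (in its formal version, Theorem~E.12), and Corollary~3.6 of \citet{cha}, with the lower bound strengthened. A final proposition shows that our estimate is tight to first order. The complete proofs are in the appendices.

\begin{definition}[\citealp{cha}]
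In an $(n,k,n_B,n_E)$-QAE, the encoder appends $n_B$ qubits in the all-zero state, applies a unitary, and keeps $k$ qubits. The decoder appends $n_E\ge n-k$ qubits in the all-zero state, applies a unitary, and keeps $n$ qubits.
\end{definition}

\begin{observation}\label{obs:dilation}
An encoder can be implemented with $n_B$ ancillas if and only if its Kraus rank is at most $2^{n+n_B-k}$. A decoder can be implemented with $n_E$ ancillas if and only if its Kraus rank is at most $2^{k+n_E-n}$.
\end{observation}

\begin{proof}
The exponents count the discarded qubits. A circuit yields one Kraus operator for each basis vector $\ket i$ of those qubits. Conversely, given that many Kraus operators $K_i$, some possibly zero, the isometry $\psi\otimes\ket{0\cdots0}\mapsto\sum_iK_i\psi\otimes\ket i$ extends to a unitary.
\end{proof}

\begin{theorem}[Sufficiency of $(k,n)$ ancillas]\label{thm:suff}
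For every source $\mu$ of pure $n$-qubit states, some $(n,k,k,n)$-QAE is optimal.
\end{theorem}

\noindent\emph{Proof sketch.}
A channel with more Kraus operators than its input dimension is the midpoint of two channels, one of which has fewer. Thus some optimal pair has Kraus ranks at most $d$ and $m$. See Appendix~\ref{app:suff}.

\medskip
For $0<\eps<1$, let $\mu_{1,\eps}$ be the distribution of
\[
\ket\psi=\sqrt{1-\eps}\,\ket0+\sqrt\eps\,\ket\varphi,
\]
where $\varphi$ is a Haar-random unit vector in $\ket0^\perp\subset\C^d$. Write $F_\eps:=F_{\mu_{1,\eps}}$. The \emph{reset pair} is defined through the inclusion $V:\C^m\to\C^d$ onto the span of $\ket0,\dots,\ket{m-1}$. Its encoder has the Kraus operators $V^\dagger$ and $V^\dagger\ket0\bra j$ for $m\le j<d$. Its decoder has the single Kraus operator $V$. Let $\Fres$ be its fidelity on $\mu_{1,\eps}$.

\begin{theorem}[Encoder lower bound with an explicit gap]\label{thm:lb}
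Let $0<\eps\le1/4$. If $\Enc$ has Kraus rank at most $d-m$, then for every decoder $\Dec$,
\[
F_\eps(\Enc,\Dec)\le \Fres-\frac{\eps}{12(d-1)} .
\]
Hence the encoder of every optimal pair for $\mu_{1,\eps}$ has Kraus rank at least $d-m+1$, and every optimal $(n,k,n_B,n_E)$-QAE for this source has $n_B\ge k$.
\end{theorem}

\noindent\emph{Proof sketch.}
Choose a latent basis that diagonalizes the probability that the decoder outputs a state orthogonal to $\ket0$. The encoder followed by a measurement in this basis is a measurement on $\C^d$, whose effects have traces $t_1,\dots,t_m$ summing to $d$. The direction best decoded to $\ket0$, say the first, contributes almost nothing to the term of order $\eps$. Every other direction contributes at most $1/\max\{1,t_s\}$ in units of $\eps/(d-1)$. The reset pair collects $m-1$ units. Since $t_1$ is at most the Kraus rank, a rank of at most $d-m$ forces $t_2+\dots+t_m\ge m$, which costs half a unit. See Appendix~\ref{app:lb}.

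\begin{corollary}[Sharp encoder threshold]
The least $n_B$ such that every pure-state source admits an optimal QAE with $n_B$ encoder ancillas is $k$.
\end{corollary}

Table~\ref{tab:compare} compares the two proofs of the lower bound.

\begin{table}[ht]
\centering
\small
\caption{Steps in the proof of the encoder lower bound. The middle column refers to the numbered statements of \citet{cha}.}
\label{tab:compare}
\vspace{4pt}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Evaluate the fidelity & E.2--E.4 & Lemma~\ref{lem:fid}\\
Use the bottleneck & E.5 & Lemma~\ref{lem:key}\\
Classify the equality cases & E.6--E.9 & not needed\\
Classify their factorizations & E.10, E.11 & not needed\\
Pass to a fixed $\eps>0$ & compactness (E.1, E.12) & completing a square\\
\midrule
Range of $\eps$ & below an unspecified $\eps_0$ & $0<\eps\le1/4$\\
\bottomrule
\end{tabular}
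\end{table}

The same estimate measures how much a smaller encoder loses. The next result is not used in the proofs above.

\begin{proposition}[First-order cost of a smaller encoder]\label{prop:cost}
Fix $n$, $k$, and an integer $R$ with $d/2\le R\le d-m+1$, and put $g:=d-m+1-R$. As $\eps\to0$, the least value of $1-F_\eps(\Enc,\Dec)$ over pairs whose encoder has Kraus rank at most $R$ is
\[
\frac{\eps}{d-1}\Bigl(d-m+\frac{g}{g+1}\Bigr)+O(\eps^2).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

\section{Discussion}

\paragraph{Relation to the numerical results.}
The simulations of \citet{cha} use $\eps=0.1$. Their theorem does not say whether this value is small enough, whereas Theorem~\ref{thm:lb} covers it for all $n$ and $k$. The case $R=d/2$ of Proposition~\ref{prop:cost} gives the cost of removing one encoder ancilla. For $(n,k)=(2,1)$, the best infidelity with no encoder ancilla and an arbitrary decoder is $5\eps/6+O(\eps^2)$. This lies between the first-order values $2\eps/3$ for the reset pair and $\eps$ for the $(2,1,0,1)$-QAE, both found in their Appendix~E.2.

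\paragraph{Limitations.}
We have not optimized the constants $1/4$ and $1/12$. The reset pair serves only as a competitor, so we neither need nor prove that it is exactly optimal. We do not revisit the separate results of \citet{cha} on isometric decoders.

\section{Conclusion}

The sharp encoder threshold can be proved without describing any optimal channel. It is enough to count how many input dimensions the encoder sends to each latent direction. This count gives the Kraus-rank bound together with a range of $\eps$ that does not depend on the dimension. It would be interesting to know whether a similar count can determine the decoder threshold for $k\ge2$.

\appendix

\section{Rank reduction and the proof of Theorem~\ref{thm:suff}}
\label{app:suff}

\begin{lemma}[after \citealp{choi}]\label{lem:choi}
A continuous real affine function on the channels $L(\C^p)\to L(\C^{p'})$ has a maximizer of Kraus rank at most $p$.
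\end{lemma}

\begin{proof}
Take a maximizer $\Phi$ with the fewest Kraus operators $K_1,\dots,K_r$, and suppose that $r>p$. The real-linear map $H\mapsto\sum_{i,j}H_{ij}K_j^\dagger K_i$ sends Hermitian $r\times r$ matrices to Hermitian $p\times p$ matrices, so its kernel contains some $H$ with $\|H\|=1$. The maps
\[
\Phi_\pm(X):=\sum_{i,j}(I\pm H)_{ij}\,K_iXK_j^\dagger
\]
preserve the trace. Diagonalizing $I\pm H\ge0$ shows that they are channels with at most $\rank(I\pm H)$ Kraus operators. Their midpoint is $\Phi$, so both are maximizers. One of the matrices $I\pm H$ is singular, which contradicts the minimality of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Start from an optimal pair. Apply Lemma~\ref{lem:choi} to the encoder with the decoder fixed, and then to the decoder with the new encoder fixed. The resulting pair is optimal and has Kraus ranks at most $2^n$ and $2^k$. By Observation~\ref{obs:dilation}, it is an $(n,k,k,n)$-QAE.
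\end{proof}

\section{The latent-space estimate and the proof of Theorem~\ref{thm:lb}}
\label{app:lb}

In this appendix and the next,
\[
Q:=I_d-\proj0,\qquad
a:=1-\eps,\qquad
b:=\frac{\eps}{d-1},\qquad
c:=\frac{\eps b}{d}.
\]
Let $\Enc$ and $\Dec$ have Kraus operators $\{E_i\}$ and $\{D_j\}$, and put $\Phi:=\Dec\circ\Enc$. Define vectors $\alpha,\beta$ indexed by the pairs $(i,j)$, and three nonnegative numbers, by
\begin{gather*}
\alpha_{ij}:=\bra0D_jE_i\ket0,\qquad
\beta_{ij}:=\Tr(QD_jE_i),\\
\delta:=\Tr[Q\,\Phi(\proj0)],\qquad
T:=\Tr[Q\,\Phi(I_d)],\qquad
Z:=\|\beta\|.
\end{gather*}
Thus $\delta$ is the error made on the reference state $\ket0$.

\subsection{Two lemmas}

\begin{lemma}[Fidelity bound]\label{lem:fid}
For every pair $(\Enc,\Dec)$,
\begin{equation}\label{eq:fid}
F_\eps(\Enc,\Dec)\le a-(a^2-2ab+c)\,\delta+(ab-c)(2Z-T)+c\,(Z^2+2Z),
\end{equation}
with equality if $\Re\langle\alpha,\beta\rangle=Z$.
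\end{lemma}

\begin{proof}
Write each Kraus operator $A=D_jE_i$ of $\Phi$ in blocks along $\C\ket0\oplus\ket0^\perp$, suppressing the indices:
\[
A=\begin{pmatrix}\alpha&v^\dagger\\ w&B\end{pmatrix},
\qquad
\bra\psi A\ket\psi
=\bigl(a\alpha+\eps\bra\varphi B\ket\varphi\bigr)
+\sqrt{a\eps}\,\langle v|\varphi\rangle
+\sqrt{a\eps}\,\langle\varphi|w\rangle .
\]
Under $\varphi\mapsto e^{i\theta}\varphi$, the three terms are multiplied by $1$, $e^{i\theta}$, and $e^{-i\theta}$, so the cross terms average to zero. Since $\Tr B=\beta$, Eq.~\eqref{eq:haar} with $q=d-1$ gives
\[
\mathbb E\,|\bra\psi A\ket\psi|^2
=a^2|\alpha|^2
+ab\bigl(2\Re(\bar\alpha\beta)+\|v\|^2+\|w\|^2\bigr)
+c\bigl(|\beta|^2+\|B\|_{\mathrm F}^2\bigr).
\]
Now sum over $(i,j)$. By definition, $\sum\|w\|^2=\delta$ and $\sum\|B\|_{\mathrm F}^2=T-\delta$. Trace preservation then gives $\sum|\alpha|^2=1-\delta$ and $\sum\|v\|^2=d-1-T+\delta$. Using $a^2+ab(d-1)=a$, we obtain
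\[
F_\eps(\Enc,\Dec)
=a-(a^2-2ab+c)\,\delta+ab\bigl(2\Re\langle\alpha,\beta\rangle-T\bigr)+c\,(Z^2+T).
\]
Finally, $\Re\langle\alpha,\beta\rangle\le Z$ because $\|\alpha\|\le1$. Substituting and regrouping gives Eq.~\eqref{eq:fid}.
\end{proof}

\begin{lemma}[Latent-space estimate]\label{lem:key}
Suppose that $\Enc$ has Kraus rank at most $R\le d-m+1$, and put $g:=d-m+1-R$. Then
\[
Z\le m-1+\sqrt\delta,
\qquad
2Z-T\le m-1-\frac{g}{g+1}+2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $\sum_jD_j^\dagger QD_j$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_m\le1$. Put
\[
M_s:=\sum_iE_i^\dagger\proj{u_s}E_i,
\qquad
t_s:=\Tr M_s .
\]
The operators $M_s$ are positive semidefinite and sum to $I_d$. They depend only on $\Enc$, since $\Tr(M_sX)=\bra{u_s}\Enc(X)\ket{u_s}$, so each has rank at most $R$. Hence
\begin{equation}\label{eq:count}
\|M_s\|\le\min\{1,t_s\},\qquad t_s\le R,\qquad \sum_st_s=d .
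\end{equation}
Also, $\Tr[Q\,\Phi(X)]=\sum_s\lambda_s\Tr(M_sX)$ for every $X$. Taking $X=I_d$ and $X=\proj0$ gives
\begin{equation}\label{eq:Tdelta}
T=\sum_s\lambda_st_s,\qquad \delta\ge\lambda_1 .
\end{equation}

By cyclicity of the trace, $\beta_{ij}=\sum_s\bra{u_s}E_iQD_j\ket{u_s}$. The triangle inequality therefore gives $Z\le\sum_sz_s$, where $z_s\ge0$ and
\begin{equation}\label{eq:z}
z_s^2:=\sum_{i,j}|\bra{u_s}E_iQD_j\ket{u_s}|^2
=\sum_j\bra{u_s}D_j^\dagger QM_sQD_j\ket{u_s}
\le\lambda_s\min\{1,t_s\}.
\end{equation}
In particular, $z_1\le\sqrt\delta$ and $z_s\le1$ for all $s$. This proves the first bound.

For the second, write $\max\{1,t_s\}=1+e_s$ with $e_s\ge0$. Multiplying Eq.~\eqref{eq:z} by $1+e_s$ gives $(1+e_s)z_s^2\le\lambda_st_s$, so
\[
2z_s-\lambda_st_s\le2z_s-(1+e_s)z_s^2\le\frac1{1+e_s}=1-\frac{e_s}{1+e_s}.
\]
We use this for $s\ge2$, and we use $2z_1-\lambda_1t_1\le2\sqrt\delta$ for $s=1$. With $e:=\sum_{s\ge2}e_s$, Eq.~\eqref{eq:Tdelta} yields
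\[
2Z-T\le2\sqrt\delta+m-1-\sum_{s\ge2}\frac{e_s}{1+e_s}
\le2\sqrt\delta+m-1-\frac{e}{1+e}.
\]
By Eq.~\eqref{eq:count}, $e\ge\sum_{s\ge2}(t_s-1)=d-t_1-(m-1)\ge g$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
For the reset pair, the Kraus operators of $\Phi$ are the projector $VV^\dagger$ and the operators $\ket0\bra j$ with $m\le j<d$. Thus $\delta=0$ and $\langle\alpha,\beta\rangle=Z=T=m-1$, and the equality case of Lemma~\ref{lem:fid} gives
\begin{equation}\label{eq:reset}
\Fres=a+(ab-c)(m-1)+c\,(m^2-1).
\end{equation}
Since $\eps\le1/4$ and $d\ge4$, we have $a\ge3/4$, $b\le1/12$, and $c\le b/16$. Hence
\[
a(a-2b)\ge\tfrac13,\qquad
ab-c\ge\tfrac23\,b,\qquad
ab+(m-1)c\le ab+dc=b .
\]
Let $\Enc$, $R$, and $g$ be as in Lemma~\ref{lem:key}. Its first bound gives $Z^2+2Z\le(m+\sqrt\delta)^2-1$. Insert this and the second bound into Eq.~\eqref{eq:fid}, and subtract Eq.~\eqref{eq:reset}:
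\begin{align}
F_\eps(\Enc,\Dec)-\Fres
&\le-a(a-2b)\,\delta+2\bigl(ab+(m-1)c\bigr)\sqrt\delta-(ab-c)\frac g{g+1}\notag\\
&\le-\frac\delta3+2b\sqrt\delta-(ab-c)\frac g{g+1}\notag\\
&\le3b^2-(ab-c)\frac g{g+1}.\label{eq:gap}
\end{align}
For $R=d-m$ we have $g=1$, and the last expression is at most $b/4-b/3=-b/12$. This is the claimed gap, so no optimal encoder has Kraus rank at most $d-m$.

If $n_B<k$, Observation~\ref{obs:dilation} bounds the Kraus rank of the encoder by $2^{n-1}\le d-m$. Such a QAE is therefore not optimal.
\end{proof}

\section{A matching construction and the proof of Proposition~\ref{prop:cost}}
\label{app:cost}

\begin{proof}
Eq.~\eqref{eq:reset} gives $1-\Fres=(d-m)b+O(\eps^2)$, and $ab-c=b+O(\eps^2)$. The lower bound on the infidelity thus follows from Eq.~\eqref{eq:gap}.

To attain it, split the computational basis into $m$ blocks of sizes $t_1=R$, $t_2=g+1$, and $t_s=1$ for $s\ge3$. These sizes sum to $d$, and $t_2\le d-R\le R$. Label the vectors of block $s$ as $\ket{s,i}$ for $1\le i\le t_s$, with $\ket{1,1}=\ket0$. For an orthonormal basis $u_1,\dots,u_m$ of $\C^m$, set
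\begin{gather*}
E_i:=\sum_{s:\,t_s\ge i}\ket{u_s}\bra{s,i}\qquad(1\le i\le R),\\
D_1:=\ket0\bra{u_1}+\sum_{s\ge2}\frac1{t_s}\ket{s,1}\bra{u_s},
\qquad
D_2:=\sqrt{1-t_2^{-2}}\;\ket0\bra{u_2}.
\end{gather*}
Both families are Kraus operators of channels. Put $h:=\sum_{s\ge2}1/t_s=m-1-g/(g+1)$. The vectors $\alpha$ and $\beta$ vanish except for $\alpha_{11}=1$ and $\beta_{11}=h$. Moreover, $\delta=0$ and $T=\sum_{s\ge2}t_s^{-2}\,t_s=h$. The equality case of Lemma~\ref{lem:fid} now gives $F_\eps(\Enc,\Dec)=a+bh+O(\eps^2)$. The infidelity is therefore $b(d-1-h)+O(\eps^2)$, as required.
\end{proof}

\end{document}
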